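# Exact Posterior Concentration under Hierarchical Matérn and Confluent Hypergeometric Covariance Functions: Long-Range Dependence Removes the Price of Oversmoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process prior with a random lengthscale adapts to the unknown regularity $\eta$ of a regression function on $\mathbb R^d$, provided the process is smooth enough. For the Matérn and Confluent Hypergeometric (CH) classes this suggests taking the smoothness parameter $v$ large. We determine the exact price of doing so, and find that it depends on the tail parameter $\alpha$ of the CH class. In fixed design regression, with priors on the lengthscale and the variance, the posterior contracts at the rate $(\kappa_n/n)^{\eta/(2\eta+d)}$, where
$$\kappa_n=1+\min\{v,\ (2\eta-(d-2\alpha)_+)_+\log n\}.$$
The bound is uniform in $v\le\infty$, and no fixed hyperprior improves on it. Thus oversmoothing is free exactly when $\alpha\le d/2-\eta$. In that long-range dependent regime, a stationary process with analytic sample paths adapts at the minimax rate with no logarithmic factor. A prior on $\alpha$ extends this to all $\eta\le d/2$. It also produces spurious long memory: when the truth is a rough Matérn field, whose correlations decay exponentially, the posterior concentrates on non-integrable covariances.

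## 1 Introduction

The rate at which a Gaussian process (GP) posterior contracts around a regression function is determined by the covariance function of the prior. Two isotropic families have a separate parameter $v$ for smoothness. The first is the Matérn class
$$M(h;v,\phi,\sigma^2)=\sigma^2\frac{2^{1-v}}{\Gamma(v)}\Big(\frac{\sqrt{2v}\,h}{\phi}\Big)^vK_v\Big(\frac{\sqrt{2v}\,h}{\phi}\Big),\tag{1}$$
which decays exponentially. The second is the CH class of Ma and Bhadra (2023),
$$C(h;v,\alpha,\beta,\sigma^2)=\frac{\sigma^2\Gamma(v+\alpha)}{\Gamma(v)\Gamma(\alpha)}\int_0^\infty e^{-vth^2/\beta^2}t^{\alpha-1}(1+t)^{-v-\alpha}\,dt,\tag{2}$$
which decays like $h^{-2\alpha}$. It is long-range dependent, that is, not integrable on $\mathbb R^d$, when $\alpha\le d/2$. We include the limit $v=\infty$, the rational quadratic covariance $\sigma^2(1+h^2/\beta^2)^{-\alpha}$, whose sample paths are analytic.

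Van der Vaart and van Zanten (2007, 2009) showed that rescaling an analytic process, deterministically or at random, gives the minimax rate $n^{-\eta/(2\eta+d)}$ up to a logarithmic factor. They conjectured that such a factor is necessary for their randomly rescaled prior. Castillo, Kerkyacharian and Picard (2014) obtained the rate $(\log n/n)^{\eta/(2\eta+d)}$, with a matching lower bound in white noise, for a heat kernel prior; see also Hadji and Szabó (2021). Priors of a different construction can adapt with no logarithm (Gao and Zhou, 2016). So can scaled Gaussian priors of fixed finite smoothness (Szabó, van der Vaart and van Zanten, 2013; Sniekers and van der Vaart, 2015; Rousseau and Szabó, 2017; Szabó, Hadji and van der Vaart, 2023).

The closest work is Fang and Bhadra (2023). They give the minimax rate for hierarchical Matérn and CH priors with fixed $v\ge\eta$ and $\alpha>d/2+1$. They suggest finite smoothness as the reason why no logarithm appears, and in their data analysis they take $v$ large because $\eta$ is unknown. Neither $v$ nor $\alpha$ appears in their rates.

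This raises a question: what does a large $v$ cost, and can the polynomial tail of the CH class reduce that cost? Put $\gamma=(d-2\alpha)_+$ for the CH class and $\gamma=0$ for the Matérn class, and define
$$\kappa_n(\gamma)=1+\min\{v,(2\eta-\gamma)_+\log n\},\qquad \varepsilon_n(\gamma)=\{\kappa_n(\gamma)/n\}^{\eta/(2\eta+d)}.\tag{3}$$
We prove that $\varepsilon_n(\gamma)$ is the exact contraction rate when the lengthscale and the variance both have priors, with constants that do not depend on $v$ or $\alpha$. There are three regimes.

- For the Matérn class, and for fixed $\alpha>d/2-\eta$, the sample size is in effect divided by $\min(v,\log n)$.
- For $\alpha\le d/2-\eta$, the rate is minimax for every $v$, including $v=\infty$.
- The loss sets in as $\alpha$ exceeds $d/2-\eta$ by more than order $1/\log n$.

The gain needs a random variance. If $\sigma^2$ is fixed, as in the hierarchical priors of van der Vaart and van Zanten (2009) and Fang and Bhadra (2023), every $\alpha$ pays the full price. To our knowledge, neither the dependence on $v$ nor the threshold in $\alpha$ has been identified before.

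Section 2 gives the setting and Section 3 the matching upper and lower bounds. Section 4 treats a random tail parameter and other smooth covariance functions. Section 5 is a discussion. Proofs and ancillary results are in the Appendix.

## 2 Preliminaries on Posterior Contraction under Hierarchical Gaussian Process Priors

### 2.1 Notation and the Space of $\eta$-regular Functions

For $w:\mathbb R^d\to\mathbb R$, let $\|w\|_\eta$ be the sum of its norms in the Hölder space $C^\eta(\mathbb R^d)$ and the Sobolev space $H^\eta(\mathbb R^d)$. Let $\mathcal F_\eta=\{w:\|w\|_\eta\le L\}$ for a fixed $L>0$. We identify a function with its vector of values at the design points. The Euclidean norm is $|\cdot|$, and $\|w\|_n=|w|/\sqrt n$.

Fix $v_0>\eta$ and $\alpha_1>0$. Throughout, $v\ge v_0$ and $0<\alpha\le\alpha_1$. Both may depend on $n$, and $v=\infty$ is allowed for the CH class. We also fix a number $s_0$ with $d+2\eta<s_0<d+2v_0$.

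Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, may depend on these fixed quantities, on $c_0$ below and on the hyperprior. They never depend on $n$, $v$, $\alpha$ or the values of the hyperparameters. All statements are for sufficiently large $n$.

### 2.2 Nonparametric Regression with Fixed Design and Additive Gaussian Errors

We observe $Y_j=w_0(x_j)+\xi_j$ for $j\le n$, with independent centered Gaussian errors of known variance and design points in a bounded set. After a change of units, $\xi_j\sim N(0,1)$ and $|x_j|\le1$. We assume throughout:

**(D)** There is a set $J\subset\{1,\dots,n\}$ with $|J|\ge c_0n$ and $|x_i-x_j|\ge c_0n^{-1/d}$ for distinct $i,j\in J$.

Regular grids satisfy (D). So do samples from any bounded density, with probability tending to one.

### 2.3 Hierarchical Priors and the Marginal Likelihood

Let $A=1/\phi$ or $A=1/\beta$. Given $A=a$, the spectral density is $m(|\lambda|)$, where
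$$m(r)=\sigma^2a^{-d}g(r/a),\qquad \int_{\mathbb R^d} g(|\lambda|)\,d\lambda=1 .$$
The law of $(\sigma^2,A)$ does not depend on $n$. For upper bounds we assume:

**(H)** $A$ and $\sigma^2$ are independent. For large $a$, the density of $A$ is at least $e^{-Ca^d}$ and $P(A>a)\le e^{-a^d/C}$. The density of $\sigma^2$ is at least $e^{-C(t+1/t)}$ for all $t>0$, and $P(\sigma^2>t)\le t^{-1/C}$ for large $t$.

A gamma prior on $A^d$ with a gamma or inverse gamma prior on $\sigma^2$ satisfies (H). The tail parameter is either *given*, with $1/\log n\le\alpha\le\alpha_1$, or *random*, meaning uniform on $(0,\alpha_1)$ and independent of $(\sigma^2,A)$. We write $\theta$ for the random hyperparameters, $\pi$ for their law, $\Pi$ for the joint prior of $(\theta,w)$, and $\Pi_n(\cdot\mid Y)$ for the posterior.

Let $K$ be the $n\times n$ prior covariance matrix given $\theta$, and put
$$S=K(I+K)^{-1},\quad D=\operatorname{tr}S,\quad G=\log\det(I+K),\quad B(w)=w^\top(I+K)^{-1}w .$$
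Given $\theta$, the posterior of $w$ is $N(SY,S)$. The marginal likelihood $\mathcal L(\theta)$, divided by the true likelihood, satisfies
$$-2\log\mathcal L(\theta)=B(w_0)+G+2w_0^\top(I-S)\xi-\xi^\top S\xi.\tag{4}$$
We will also use $|(I-S)w|^2\le B(w)$ and $G-D\ge\frac12\operatorname{tr}S^2$.

The sum $B(w_0)+G$ plays the role of a concentration function, as in Seeger, Kakade and Foster (2008). We say that **P($\zeta$)** holds if there is a set $\Theta_0$ with $\pi(\Theta_0)\ge e^{-\zeta}$ over which the $\pi$-average of $B(w_0)+G$ is at most $\zeta$. The next lemma is the standard evidence bound, used for lower bounds by Castillo (2008).

**Lemma 2.1.** *Under P($\zeta$), $\int\mathcal L\,d\pi\ge e^{-3\zeta}$ with probability at least $1-e^{-\zeta/2}$. For every measurable set $\mathcal E$ of pairs $(\theta,w)$,*
$$E_{w_0}\Pi_n(\mathcal E\mid Y)\le e^{-\zeta/2}+e^{3\zeta}\,\Pi(\mathcal E).$$

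## 3 Posterior Contraction Rates for a Given Tail Parameter

### 3.1 Spectral Slopes of the Matérn and CH Classes

The rates are governed by the logarithmic slope $s(r)=-rg'(r)/g(r)$. Let $p=1$ for the CH class and $p=2$ for the Matérn class. Put $\bar\gamma=\max\{\gamma,\min(\eta,d/2)\}$.

**Lemma 3.1.**

1. *The slope $s$ is nondecreasing, and $s\ge\gamma$.*
2. *We have $1+s(r)\asymp1+\min(r^p,v)$, and $s(r_0)\ge s_0$ for a constant $r_0\ge2$.*
3. *We have $g(r)\lesssim(r'/r)^{\bar\gamma}g(r')$ for $0<r\le r'\le1$.*
4. *If $a\ge1$, and $\alpha\ge1/\log n$ in the CH case, then $\sigma^2\lesssim m(1)(a^d+\log n)$. In particular $g(1)\gtrsim1/\log n$.*

Parts 1 and 2 imply that, for $r_0a\le r\le r'$,
$$m(r')\le(r/r')^{s_0}m(r),\qquad\int_{|\lambda|>r}m(|\lambda|)\,d\lambda\lesssim r^dm(r).\tag{5}$$

Informally, the lemma explains (3) as follows. The posterior retains frequencies up to the point $N$ where $nm(N)=1$, and $G$ is about $N^ds(N/a)$. To fit the low frequencies of $w_0$, one needs $m(1)/m(N)\gtrsim N^{2\eta}$. The pole of a long-range dependent spectrum supplies a factor $N^\gamma$ at no cost. The rest must come from moving $N/a$ out along the spectrum, where the slope reaches $\min\{v,(2\eta-\gamma)\log n\}$.

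### 3.2 Upper Bounds

The following lemma shows that P($\zeta$) alone gives contraction. No entropy bound on the sample paths is needed.

**Lemma 3.2.** *Assume (H), with $\alpha$ given or random. There is a constant $M$ such that, for any $w_0$ satisfying P($\zeta$) with $\zeta\ge\log n$,*
$$E_{w_0}\Pi_n\big(n\|w-w_0\|_n^2>M\zeta\mid Y\big)\lesssim e^{-\zeta/2}.$$

**Lemma 3.3.** *Assume (H) and let $\alpha$ be given. Write $\kappa=\kappa_n(\gamma)$ and $N=(n/\kappa)^{1/(2\eta+d)}$. There is a set $\Theta_n$ with $\pi(\Theta_n)\ge e^{-C\kappa N^d}$ on which*
$$nm(N)\ge1,\qquad G\lesssim\kappa N^d,\qquad\sup_{w\in\mathcal F_\eta}B(w)\lesssim\kappa N^d .$$

Since $\kappa N^d=n\varepsilon_n(\gamma)^2$, the two lemmas together give the upper bound.

**Theorem 3.4.** *Use the Matérn prior (1) or the CH prior (2) with $\alpha$ given, and assume (H). For a sufficiently large constant $M$,*
$$\sup_{w_0\in\mathcal F_\eta}E_{w_0}\Pi_n\big(\|w-w_0\|_n>M\varepsilon_n(\gamma)\mid Y\big)\to0 .$$

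The prior does not involve $\eta$. In particular, the rational quadratic prior with $\alpha<d/2$ attains the exact minimax rate simultaneously for all $\eta\le d/2-\alpha$.

### 3.3 Lower Bounds

Let $\mathcal P_q$ be the polynomials of total degree less than $q$, so that $\dim\mathcal P_q\le q^d$. Define
$$\Delta_q(w)^2=\min_{f\in\mathcal P_q}\frac1n\sum_{j\in J}\{w(x_j)-f(x_j)\}^2 .$$
Let $q(k)=\lceil C_2k\rceil$, with the constant $C_2$ of Lemma B.2. We call $w_0$ *$b$-rough at frequency $k$* if
$$\Delta_1(w_0)\ge b\quad\text{and}\quad\Delta_{q(k)}(w_0)\ge bk^{-\eta}.$$

The first lemma applies to a general isotropic process.

**Lemma 3.5.** *Let $W$ be a centered GP with a continuous nonincreasing spectral density $m$. Let $w_0$ be $b$-rough at frequency $k$, let $1\le\kappa\le\min(k,n/k^d)$, and put $\tilde m=\kappa k^{2\eta+d}m$. Suppose that at least one of the following holds:*
$$\text{(a) }\tilde m(k)<1;\qquad\text{(b) }\int_{|\lambda|\le1}|\lambda|^2\tilde m(|\lambda|)\,d\lambda<k^{2\eta};\qquad\text{(c) }\sup_{r\ge1}r^d\log\{1+\tilde m(r)\}\ge b\kappa k^d .$$
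*Then, with $\delta,c>0$ depending only on $b$, $d$ and $c_0$,*
$$P\big(\|W-w_0\|_n\le\delta k^{-\eta}\big)\le e^{-c\kappa k^d}.\tag{6}$$

In the next two lemmas, $n^{1/(4\eta+2d)}\le k\le n^{1/(\eta+d)}$.

**Lemma 3.6.** *Let $w_0$ be $b$-rough at frequency $k$. For the Matérn and CH classes, (6) holds for all $\sigma^2$, $a$, $\alpha$ and all $1\le\kappa\le\kappa_n(\gamma)$, with constants that may also depend on $b$. If $\alpha$ is given and $\sigma^2\gtrsim1$, it holds for all $1\le\kappa\le\kappa_n(0)$.*

**Lemma 3.7.** *Let $(\sigma^2,A)$ have any law on $(0,\infty)^2$, with $\alpha$ given or random. There are constants $b,C$ such that, for each $k$, some $w_0\in\mathcal F_\eta$ is $b$-rough at frequency $k$ and satisfies P($\zeta$) with $\zeta=C(nk^{-2\eta}+n^{d/s_0}\log n)$.*

Now take $\kappa=\kappa_n(\gamma)$, or $\kappa=\kappa_n(0)$ if $\sigma^2\gtrsim1$, and let $k=H(n/\kappa)^{1/(2\eta+d)}$. Then
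$$nk^{-2\eta}=H^{-2\eta-d}\kappa k^d,\qquad n^{d/s_0}\log n=o(\kappa k^d).$$
Hence $4\zeta\le c\kappa k^d$ for a large constant $H$. Integrating (6) over $\theta$ and applying Lemma 2.1 gives the lower bound.

**Theorem 3.8.** *Use the Matérn prior or the CH prior with $\alpha$ given, and let $(\sigma^2,A)$ have any law on $(0,\infty)^2$ not depending on $n$. There are $c>0$ and $w_{0,n}\in\mathcal F_\eta$ such that*
$$E_{w_{0,n}}\Pi_n\big(\|w-w_{0,n}\|_n\le c\,\varepsilon_n(\gamma)\mid Y\big)\to0 .$$
*If $\sigma^2$ is fixed or bounded away from zero, the same holds with $\varepsilon_n(0)$ in place of $\varepsilon_n(\gamma)$.*

## 4 Posterior Contraction for a Random Tail Parameter and for Other Covariance Functions

The threshold $d/2-\eta$ is unknown in practice, but a prior on $\alpha$ removes the need to know it.

**Theorem 4.1.** *For the CH prior with random $\alpha$, Theorem 3.4 and the first assertion of Theorem 3.8 hold with the rate $\varepsilon_n(d)$. For $v=\infty$, the exact rate is therefore $n^{-\eta/(2\eta+d)}$ if $\eta\le d/2$, and $(\log n/n)^{\eta/(2\eta+d)}$ if $\eta>d/2$.*

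The posterior of $\alpha$ then responds to the roughness of the truth, even when the truth has short memory.

**Theorem 4.2.** *Let $w_0$ be a realization of a Matérn process with smoothness $\eta<d/2$ and any fixed lengthscale and variance, independent of the errors. Use the CH prior with random $\alpha$, assume (H), and let $v=\infty$ or $v\to\infty$. For every $M_n\to\infty$,*
$$\Pi_n\Big(\alpha>\frac d2-\eta+\frac{M_n}{\log n}\ \Big|\ Y\Big)\to0\quad\text{in probability}.$$

For example, suppose a rational quadratic model is fitted to noisy observations of a planar field with exponential covariance. The posterior then concentrates on covariances that decay no faster than $h^{-1-o(1)}$. That roughness can be mistaken for long memory was observed numerically, for time series estimators, by Gatheral, Jaisson and Rosenbaum (2018).

Finally, a spectral pole of order $2\eta$ is needed in other smooth isotropic families too.

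**Theorem 4.3.** *Let $g$ be any fixed positive, continuous, nonincreasing spectral density such that $g(2r)/g(r)\to0$ as $r\to\infty$ and $r^{2\eta}g(r)\to0$ as $r\to0$. Let $(\sigma^2,A)$ have any law on $(0,\infty)^2$ not depending on $n$. For every $M$ there are $w_{0,n}\in\mathcal F_\eta$ with*
$$E_{w_{0,n}}\Pi_n\big(\|w-w_{0,n}\|_n\le Mn^{-\eta/(2\eta+d)}\mid Y\big)\to0 .$$

The condition at the origin holds whenever the covariance is integrable. It also holds for every $g$ when $\eta\ge d/2$.

## 5 Discussion

The tail parameter of the CH class describes dependence at large distances, yet it changes the contraction rate on a bounded domain. The reason is that a shrinking lengthscale brings the tail inside the domain. The benefit is confined to $\eta\le d/2$ and requires a prior on the variance that reaches zero. Theorem 4.2 shows that a small fitted $\alpha$ is not evidence of long memory when $v$ has been set generously.

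Our results concern the empirical norm and a known error variance. The lower bounds are worst-case statements over $\mathcal F_\eta$, and they do not cover hyperpriors tuned to $n$. The limiting posterior of $\alpha$ within $[0,d/2-\eta]$, and extensions to non-Gaussian likelihoods, remain open.

## Appendix A: Proofs of Main Results

### A.1 Proof of Lemma 2.1

Let $\bar u$ be the average of $(I-S)w_0$ over $\Theta_0$, so that $|\bar u|^2\le\zeta$. By (4) and Jensen's inequality,
$$\log\int\mathcal L\,d\pi\ge-\tfrac32\zeta-\bar u^\top\xi,$$
and $P(\bar u^\top\xi>\zeta)\le e^{-\zeta/2}$. The second claim follows because the numerator in Bayes' formula, divided by the true likelihood, has expectation $\Pi(\mathcal E)$. ∎

### A.2 Proof of Lemma 3.1

For the Matérn class, $g(r)\propto(2v+r^2)^{-v-d/2}$. Parts 1–3 follow from
$$s(r)=d+\frac{r^2-d}{1+r^2/(2v)},\qquad \frac{g(0)}{g(1)}\le e^{1/2+d/(4v_0)} .$$

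For the CH class, substitute $z=vt$ in (2) and take Fourier transforms:
$$g(r)\propto I(r)=\int_0^\infty z^{\alpha-d/2-1}\omega(z)e^{-r^2/(4z)}\,dz,\qquad\omega(z)=(1+z/v)^{-v-\alpha},$$
with $\omega(z)=e^{-z}$ if $v=\infty$. With respect to $d\log z$, the integrand is jointly log-concave in $(\log r,\log z)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $s$ is nondecreasing.

Let $Z$ have density proportional to the integrand. Put $X=r^2/(4Z)$ and $U=(1+\alpha/v)/(1/v+1/Z)$. Then $s=2EX\ge0$. Integration by parts gives
$$E[Zf'(Z)+f(Z)(\alpha-d/2-U+X)]=0$$
for $f=1$ and for $f(z)=1/v+1/z$. These two identities read
$$s=d-2\alpha+2EU,\qquad 4EX^2+(2\alpha-d-2)s=r^2\Big(1+\frac{d-s}{2v}\Big).$$
Since $0\le U\le v+\alpha$, the first gives $\gamma\le s\le d+2v$. Since $4EX^2\ge s^2$, the second gives $s(s-d-2)\le r^2$ whenever $s\ge d$. Hence $s\le r+d+2$.

It follows that $E(1/Z)=2s/r^2\le1/\rho$, where $\rho=r^2/\{2(r+d+2)\}$. As $U$ is convex and decreasing in $1/Z$, Jensen's inequality gives
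$$s\ge d+\frac{2(\rho-\alpha)}{1+\rho/v}.$$
For $\rho\ge2\alpha_1$ this is at least $\frac12\min(\rho,v)$. It is also at least $d+2(\rho-\alpha_1)/(1+\rho/v_0)$, which tends to $d+2v_0>s_0$. This proves parts 1 and 2.

For part 3, split $I(r)$ at $z=1$. Use $z^{\alpha-d/2}\omega(z)\le z^{-\bar\gamma/2}$ below 1, and $z^\alpha\omega(z)\le\alpha^\alpha$ above 1. This gives
$$I(r)\le\Gamma(\bar\gamma/2)(2/r)^{\bar\gamma}+2\alpha^\alpha/d .$$
Also $I(1)\gtrsim1$, because $\omega(z)\ge e^{-(1+\alpha_1/v_0)z}$. So the concave function $F(u)=\log g(e^u)+\bar\gamma u$ satisfies $F(u)\le F(0)+C$ for $u\le0$. For $u\le u'\le0$ we get $F(u')\ge\min\{F(u),F(0)\}\ge F(u)-C$, which is part 3.

For part 4, in either class, write $\sigma^2=\int m$. By part 3, the unit ball contributes $\lesssim m(1)/(d-\bar\gamma)\lesssim m(1)\log n$. By monotonicity and (5), its complement contributes $\lesssim a^dm(1)$. Taking $\sigma^2=a=1$ gives the bound on $g(1)$. ∎

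### A.3 Proof of Lemma 3.2

*Step 1: the marginal likelihood controls the posterior spread.* We claim that, for every $\theta$,
$$D\lesssim1+a^d+(G-D).\tag{7}$$
Let $k=C\{1+a+(G-D)^{1/d}\}$. If $k>n^{1/d}$, then $D\le n\le k^d$. Otherwise we use the notation of Lemmas B.1 and B.2.

Since $G-D\ge\frac12\operatorname{tr}S^2$, at most $8(G-D)$ eigenvalues of $K$ are $\ge1$. For large $C$ this number is less than $\dim V_k$, and $k\ge r_0a$. Lemma B.2(i) then gives $\Lambda_k+nm(k)\lesssim1$. Since $S\preceq I$ and $S\preceq K$, Lemma B.2(iii) and (5) give
$$D\le q(k)^d+\operatorname{tr}(PK)\lesssim k^d .$$
This proves (7).

*Step 2: a finite net.* Let $\Theta^*=\{A^d\le C\zeta,\ \sigma^2\le e^{C\zeta}\}$, intersected with $\{\alpha\ge e^{-C\zeta}\}$ if $\alpha$ is random. Choose $C$ so that the complement has prior mass at most $e^{-4\zeta}$. By Lemma 2.1, its expected posterior mass is $O(e^{-\zeta/2})$.

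By (5), $\int|\lambda|^\tau g(|\lambda|)\,d\lambda\lesssim1$ for $\tau=\min\{1,(s_0-d)/2\}$. So the correlations between design points are uniformly $\tau$-Hölder in $a$. The CH correlation equals $E(1+a^2h^2/T)^{-\alpha}$, where $T$ is gamma with shape $v$ and mean one ($T=1$ if $v=\infty$). It is therefore 1-Lipschitz in $\log\alpha$. Consequently $\{K:\theta\in\Theta^*\}$ has a $1/n$-net in operator norm with $e^{O(\zeta)}$ elements.

*Step 3: uniform deviation bounds.* For a positive semidefinite $S$ with $\|S\|\le1$, Lemma 1 of Laurent and Massart (2000) gives
$$P\big(\xi^\top S\xi>\operatorname{tr}S+2\sqrt{t\operatorname{tr}S^2}+2t\big)\le e^{-t}.\tag{8}$$
Apply (8) and the Gaussian tail bound at each point of the net, with $t$ a large multiple of $\zeta$. With probability $1-O(e^{-\zeta})$, we have $|\xi|^2\le n\zeta$ and, on the net,
$$|w_0^\top(I-S)\xi|\le C\sqrt{\zeta B(w_0)},\qquad\xi^\top S\xi\le D+C\sqrt{\zeta\operatorname{tr}S^2}+C\zeta.\tag{9}$$
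If $\|K-K'\|\le1/n$, the resolvent identity gives $\|S-S'\|\le1/n$ and $|(S-S')w_0|\le n^{-1}B'(w_0)^{1/2}$. Moreover $B'(w_0)\le2B(w_0)$. Hence (9) extends to all of $\Theta^*$ with a larger $C$.

*Step 4: conclusion.* By (4) and (9),
$$-2\log\mathcal L(\theta)\ge\tfrac12\{B(w_0)+G-D\}-C\zeta\quad\text{on }\Theta^* .$$
On the event of Lemma 2.1, the part of $\Theta^*$ where $B(w_0)+G-D>C'\zeta$ therefore has posterior mass at most $e^{-\zeta}$, if $C'$ is large.

On the rest of $\Theta^*$, (7) gives $D\lesssim\zeta$, and then
$$|SY-w_0|^2\le2B(w_0)+2\xi^\top S\xi\lesssim\zeta .$$
Applying (8) to the conditional posterior $N(SY,S)$ completes the proof. ∎

### A.4 Proof of Lemma 3.3

*Choice of the lengthscale.* Let $\Psi(z)=\int_1^z\{s(t)-\gamma\}\,dt/t$. Let $z_*$ be the smallest $z\ge r_0$ with $\Psi(z)\ge(2\eta-\gamma)\log N$. We have $\Psi(z)\ge(s_0-\gamma)\log(z/r_0)$ for $z\ge r_0$, and $(2\eta-\gamma)/(s_0-\gamma)\le2\eta/s_0$. Hence $z_*\le r_0N^{2\eta/s_0}=o(N)$. Moreover,
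$$\{s(z_*/2)-\gamma\}\log2\le\Psi(z_*)\le C+(2\eta-\gamma)_+\log N .$$
Together with Lemma 3.1(2), this gives $s(2z_*)\lesssim\kappa$. Define
$$\Theta_n=\{(\sigma^2,a):\ z_*\le N/a\le(1+1/\kappa)z_*,\ \ 1\le nm(N)\le2\}.$$

*Prior mass.* On $\Theta_n$ we have $a\to\infty$ and $a\le N$. With $z=N/a$, also $\Psi(z_*)\le\Psi(z)\le\Psi(z_*)+C$. Now
$$\frac{m(1)}{m(N)}=\frac{g(1/a)}{g(1)}\,z^\gamma e^{\Psi(z)},\qquad a^\gamma\le\frac{g(1/a)}{g(1)}\lesssim a^d .$$
Therefore
$$N^{2\eta}\le m(1)/m(N)\lesssim N^{2\eta+d}\le n.\tag{10}$$
Thus $1/(\kappa N^d)\le m(1)\lesssim1$. Monotonicity of $m$ and Lemma 3.1(4) give $1/(\kappa N^d)\lesssim\sigma^2\lesssim N^d$. In $\Theta_n$, $a$ ranges over an interval of length $\gtrsim1/\kappa$, and for each $a$ the variance ranges over an interval $[t,2t]$. So (H) gives $\pi(\Theta_n)\ge e^{-C\kappa N^d}$.

*The term $B$.* The function $\log\{r^{2\eta}m(r)\}$ is concave in $\log r$. By (10), $nm(r)\ge(N/r)^{2\eta}$ on $[1,N]$. Lemma B.3(ii) then gives $B(w)\lesssim nN^{-2\eta}=\kappa N^d$ on $\mathcal F_\eta$.

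*The term $G$.* The map $K\mapsto\log\det(I+K)$ is subadditive and bounded by the trace, so we may split the spectral measure. By (5), the region $|\lambda|>N$ contributes $O(N^d)$.

For $r\le N$ we have $nm(r)\le2(N/r)^{C\kappa}$. If $R=2^{-j}N\ge\log n$, the shell $R/2<|\lambda|\le R$ has spectral mass $\mu$ with $n\mu\lesssim R^d2^{C(j+1)\kappa}$. Also $\log(n\mu)\le\log(n\sigma^2)\lesssim\log n$. Lemma B.3(i) with $q\asymp R$ bounds the contribution of this shell by $C(j+1)\kappa2^{-jd}N^d$.

By the same lemma, the remaining ball contributes $O(\log^{d+1}n)$. Summing gives $G\lesssim\kappa N^d$. ∎

### A.5 Proof of Lemma 3.5

Put $t=\kappa k^{2\eta+d}/n$, so that $\tilde m=ntm$. By Markov's inequality, the probability in (6) is at most
$$e^{\delta^2\kappa k^d/2}Ee^{-t|W-w_0|^2/2}\le\exp\big\{\tfrac12\delta^2\kappa k^d-\tfrac12\log\det(I+tK)\big\}.$$
We use the notation of Lemma B.2. Parts (i) and (ii) of that lemma bound the log-determinant from below in three cases:

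- if $t\Lambda_\infty\ge1$, it is $\gtrsim n$;
- if $t\Lambda_k\ge e^k$, it is $\gtrsim k^{d+1}$;
- if (c) holds, it is $\gtrsim\min(n,b\kappa k^d)$.

In each case (6) follows for small $\delta$.

Otherwise $\Lambda_\infty<1/t$, $e^{-k}\Lambda_k<1/t$, and (a) or (b) holds. Under (a), let $u$ be the normalized residual of $w_0$ after least squares fitting of $\mathcal P_{q(k)}$ on $J$. Then $u^\top w_0\ge b\sqrt nk^{-\eta}$, and $u^\top Ku\lesssim1/t$ by Lemma B.2(iv). Under (b), use $\mathcal P_1$ instead. Then $u^\top w_0\ge b\sqrt n$ and $u^\top Ku\lesssim k^{2\eta}/t$.

In both cases, if $\delta\le b/2$, the event in (6) implies $u^\top W\ge u^\top w_0/2$. This has probability at most $\exp(-ctnk^{-2\eta})=e^{-c\kappa k^d}$. ∎

### A.6 Proof of Lemma 3.6

As $\kappa\lesssim\log n$, the size condition of Lemma 3.5 holds. Suppose that (a) and (b) fail. It suffices to prove (c) with some positive constant in place of $b$.

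Put $y=\log\tilde m(k/2)$ and $z=k/(2a)$. Since $\tilde m(k)\ge1$, we have $y\ge s(z)\log2\ge0$. Therefore
$$1+y\gtrsim1+\min(z^p,v).$$
Taking $r=k/2$ shows that (c) holds once $1+y\gtrsim\kappa$. This settles the case $z^p\ge\min(v,\log n)$.

In the remaining case $a\ge1$, and Lemma 3.1(2) gives
$$\log_+\{g(1)/g(z)\}\lesssim z^p\lesssim1+y.\tag{11}$$
The failure of (b) and Lemma 3.1(3) give $\tilde m(1)\gtrsim k^{2\eta}$. Applying Lemma 3.1(3) between $1/a$ and $\min(z,1)$, and then (11), gives
$$\log\tilde m(1)=y+\log\frac{g(1/a)}{g(z)}\le\bar\gamma\log k+C(1+y).$$
So $(2\eta-\bar\gamma)_+\log n\lesssim1+y$. Since $(2\eta-\gamma)_+\le2(2\eta-\bar\gamma)_+$, we obtain $1+y\gtrsim\kappa_n(\gamma)$. This proves the first assertion.

Now let $\sigma^2\gtrsim1$, still in the remaining case. By Lemma 3.1(4), $\tilde m(a)\gtrsim k^{2\eta+d}a^{-d}/\log n$. If $a^d\le k^{\eta+d}$, then (11) gives $\log n\lesssim\log\tilde m(a)\lesssim1+y$. If $a^d>k^{\eta+d}$, then
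$$a^d\log\{1+\tilde m(a)\}\gtrsim k^{\eta+d}\ge\kappa k^d .$$
Either way (c) holds. ∎

### A.7 Proof of Lemma 3.7

*A low-frequency part.* Fix a nonzero real Schwartz function $\psi$ with $\|\psi\|_\eta\le L/2$ whose Fourier transform is supported in the unit ball. It is analytic and nonconstant, so its level sets are null. Hence
$$\sup_t\operatorname{vol}\{|x|\le2:|\psi(x)-t|\le2\epsilon\}\to0\quad\text{as }\epsilon\to0 .$$
By (D), for a small fixed $\epsilon$ and every $t$, at most half of the points of $J$ satisfy $|\psi(x_j)-t|\le\epsilon$. Thus $\Delta_1(\psi)\gtrsim1$.

*A high-frequency part.* Partition $\mathbb R^d$ into cubes of side $1/\ell$, where $\ell=C_3k$. Sort the cubes meeting the unit ball into $2^d$ classes by the parities of their coordinates. One class contains at least $2^{-d}|J|$ points of $J$.

For the cubes $Q$ of this class, take translated and dilated copies $\varphi_Q$ of one smooth bump, equal to 1 on $Q$ and with disjoint supports. As vectors in $\mathbb R^J$ they are orthogonal, with $|\varphi_Q|^2\lesssim n/\ell^d$ and $\sum_Q|\varphi_Q|^2\gtrsim n$.

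For independent random signs, the projection of $\sum_Q\pm\varphi_Q$ on $\mathcal P_{q(k)}$ has expected squared norm at most
$$q(k)^d\max_Q|\varphi_Q|^2\lesssim nC_3^{-d}.$$
For large $C_3$, some choice of signs therefore makes $f=c\,\ell^{-\eta}\sum_Q\pm\varphi_Q$ satisfy $\Delta_{q(k)}(f)\gtrsim k^{-\eta}$. The function $f$ has bounded support, and its derivatives of order $j$ are $O(c\ell^{j-\eta})$. By interpolation, $\|f\|_\eta\le L/2$ for small $c$.

By the triangle inequality, one of $w_0=\psi\pm f$ has $\Delta_{q(k)}(w_0)\ge\Delta_{q(k)}(f)$. Since $\|f\|_\infty\to0$, this $w_0$ is $b$-rough at frequency $k$ for a constant $b$.

*Condition P($\zeta$).* Let $\Theta_0$ be a compact set of positive hyperparameters with $\pi(\Theta_0)>0$. By Lemma 3.1 and (5), on $\Theta_0$,
$$m(1)\gtrsim1/\log n,\qquad m(r)\lesssim r^{-s_0}\quad(r\ge1).\tag{12}$$
Lemma B.3(ii) with $h=\psi$ gives $B(w_0)\lesssim nk^{-2\eta}+\log n$. Split the spectral measure at $R=n^{1/s_0}$. Lemma B.3(i) inside the ball and the trace bound outside it give $G\lesssim n^{d/s_0}\log n$. ∎

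### A.8 Proof of Theorem 4.1

For $\alpha\in[1/\log n,2/\log n]$ we have $\kappa_n(\gamma)\asymp\kappa_n(d)$. This interval has prior mass $\gtrsim1/\log n$. The union over it of the sets in Lemma 3.3 verifies P($\zeta$) with $\zeta\asymp n\varepsilon_n(d)^2$. Lemma 3.2 gives the upper bound.

For the lower bound, $\kappa_n(d)\le\kappa_n(\gamma)$ for every $\alpha$. The derivation of Theorem 3.8 therefore applies with $\kappa=\kappa_n(d)$. ∎

### A.9 Proof of Theorem 4.2

Let $m_0(r)\asymp(1+r)^{-2\eta-d}$ be the true spectral density, and let $N=n^{1/(2\eta+d)}$. Fix $\epsilon>0$. Constants may now depend on $m_0$.

*Condition P($\zeta$).* Choose $\eta'\in(\eta,d/2)$ and a compact interval of values $\alpha\in(0,\min\{\alpha_1,d/2-\eta'\})$. For these values $\kappa_n(\gamma)=1$. Let $\Theta_0$ be the union of the corresponding sets in Lemma 3.3.

On $\Theta_0$ we have $G\lesssim N^d$. Since $s\ge\gamma\ge2\eta'$, also $nm(r)\ge(N/r)^{2\eta'}$ for $r\le N$. Apply Lemma B.3(ii) with $\eta'$ to sines and cosines, multiplied by a smooth cutoff equal to 1 on the unit ball. This gives
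$$B(\cos\langle\lambda,\cdot\rangle)+B(\sin\langle\lambda,\cdot\rangle)\lesssim n\min\{1,(1+|\lambda|)^{2\eta'}N^{-2\eta'}\}.$$
Integrating against $m_0$ yields $EB(w_0)\lesssim nN^{-2\eta}=N^d$. By Markov's inequality, P($\zeta$) holds with $\zeta=C_\epsilon N^d$, with probability at least $1-\epsilon$ over $w_0$.

*Roughness.* Let $1\le q\le cn^{1/d}$. By Lemma B.2(i) at frequency $Cq$, the true covariance form is $\gtrsim nq^{-2\eta-d}|u|^2$ on a subspace of $\mathbb R^J$ of dimension $2q^d$. It has a subspace of dimension $q^d$ orthogonal to $\mathcal P_q$. Hence $\Delta_q(w_0)^2$ stochastically dominates $cq^{-2\eta}\chi^2_{q^d}/q^d$.

The variables $\chi_j^2/j$ are bounded away from zero in probability, uniformly in $j$. So there is $b=b(\epsilon)>0$ such that, for each $k$ in the range of Lemma 3.6, $w_0$ is $b$-rough at frequency $k$ with probability at least $1-\epsilon$.

*Conclusion.* Take $\delta,c$ from Lemma 3.6 for this $b$, and $M$ from Lemma 3.2. Let $k$ be a small constant multiple of $N$, chosen so that $\delta^2k^{-2\eta}\ge M\zeta/n$. Then choose a constant $\kappa\ge1$ with $c\kappa k^d\ge4\zeta$.

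On the set $\mathcal A_n=\{\alpha>d/2-\eta+M_n/\log n\}$ we have $\kappa_n(\gamma)\to\infty$ uniformly. Outside a set of $w_0$ of probability $2\epsilon$, Lemma 3.6 therefore gives
$$\Pi\big(\mathcal A_n,\ \|w-w_0\|_n\le\delta k^{-\eta}\big)\le e^{-4\zeta}.$$
This event has vanishing posterior mass by Lemma 2.1. So does $\{\|w-w_0\|_n>\delta k^{-\eta}\}$, by Lemma 3.2. Thus $\limsup E\,\Pi_n(\mathcal A_n\mid Y)\le2\epsilon$, and $\epsilon$ was arbitrary. ∎

### A.10 Proof of Theorem 4.3

The proof of Lemma 3.7 uses the spectral density only through (12), which holds here. So that lemma applies, with some constant $b$.

Fix $\kappa\ge1$. We claim that for large $k$, every function $\tilde m=Tg(\cdot/a)$ with $T,a>0$ satisfies (a), (b) or (c) of Lemma 3.5.

Suppose all three fail along a sequence $k\to\infty$. Then $\tilde m(k)\ge1$ while $\tilde m(k/2)$ is bounded. Since $g(2r)/g(r)\to0$, the ratio $a/k$ is bounded away from zero.

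Monotonicity and integrability give $r^dg(r)\to0$ as $r\to0$. Hence $g(r)=o(r^{-\tau})$ with $\tau=\min(2\eta,d)$. The failure of (b) gives $k^{2\eta}=o(Ta^\tau)$, and so $T(a/k)^d\to\infty$. Because $y\log(1+z/y)$ increases in $y$, it follows that
$$(a/k)^d\log\{1+Tg(1)\}\to\infty .$$
Then (c) holds with $r=a$, a contradiction.

The derivation of Theorem 3.8 now excludes the radius $\delta H^{-\eta}(\kappa/n)^{\eta/(2\eta+d)}$. The constants $\delta$ and $H$ do not depend on $\kappa$, which can be taken arbitrarily large. ∎

## Appendix B: Ancillary Results

We regard $\mathbb R^J$ as a subspace of $\mathbb R^n$, and put
$$\hat u(\lambda)=\sum_ju_je^{i\langle\lambda,x_j\rangle},\qquad Q_R(u)=\int_{|\lambda|\le R}|\hat u(\lambda)|^2\,d\lambda .$$
Let $e_\lambda=(e^{i\langle\lambda,x_j\rangle})_{j\le n}$. If $P$ is the projection on $\mathcal P_q^\perp$, Taylor's theorem gives
$$|Pe_\lambda|\le\sqrt n\,|\lambda|^q/q!\le\sqrt n\,(e|\lambda|/q)^q.\tag{13}$$

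Part (i) of the first lemma is a classical inequality of the type due to Ingham (1936). The last bound in part (ii) is what allows arbitrarily large variances and lengthscales in our theorems.

**Lemma B.1.** *There are constants $C_0\ge1$ and $C_1,c_1>0$ with the following properties, where $R_n=C_0n^{1/d}$.*

*(i) For $u\in\mathbb R^J$, we have $Q_R(u)\lesssim(n+R^d)|u|^2$ for all $R>0$, and $Q_R(u)\gtrsim R^d|u|^2$ for $R\ge R_n$.*

*(ii) For $1\le k\le n^{1/d}$, there is a subspace $V_k\subset\mathbb R^J$ of dimension at least $c_1k^d$ on which*
$$Q_k(u)\gtrsim n|u|^2,\qquad Q_R(u)\ge(R/2k)^{C_1k}\,n|u|^2\quad(0<R\le k).$$

*Proof.* Let $\chi$ be smooth and even, with $1_{|\lambda|\le1/2}\le\chi\le1_{|\lambda|\le1}$, and let $\check\chi(x)=\int e^{i\langle\lambda,x\rangle}\chi(\lambda)\,d\lambda$. The matrix
$$\Phi_R=\big(R^d\check\chi(R(x_i-x_j))\big)_{i,j\in J}$$
satisfies $Q_{R/2}(u)\le u^\top\Phi_Ru\le Q_R(u)$. By (D), at most $Cnt^d$ other points of $J$ lie within distance $t$ of any one of them. As $\check\chi$ decays rapidly, the absolute off-diagonal row sums of $\Phi_R$ are $O(n)$. So $\|\Phi_R-R^d\check\chi(0)I\|\lesssim n$, which gives (i).

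For (ii), we have $\|\Phi_k\|\lesssim n$ and $\operatorname{tr}\Phi_k\lesssim nk^d$. Cover the unit ball by $O(k^d)$ cubes of diameter $c/k$. By Cauchy–Schwarz, $\gtrsim n^2/k^d$ ordered pairs from $J$ share a cube. Hence $\operatorname{tr}\Phi_k^2\gtrsim n^2k^d$. Let $V_k$ be spanned by the eigenvectors with eigenvalue above $\epsilon n$. Then
$$\operatorname{tr}\Phi_k^2\le\epsilon n\operatorname{tr}\Phi_k+\|\Phi_k\|^2\dim V_k .$$
A small constant $\epsilon$ gives the dimension bound and the first inequality.

Now let $u\in V_k$ with $n|u|^2=1$. Since $\sum_j|u_j|\le1$, all directional derivatives of $\hat u$ are bounded by 1. By the first inequality, $|\hat u(\lambda^*)|\ge ck^{-d/2}$ at some point with $|\lambda^*|\le k$.

On the ray through $\lambda^*$, interpolate $\hat u$ at the radii $jR/(2l)$, $0\le j\le l$, where $l=\lceil Ck\rceil$. For large $C$, the interpolation error at $\lambda^*$ is at most $k^{l+1}/(l+1)!\le ck^{-d/2}/2$. The absolute values of the Lagrange polynomials at $\lambda^*$ sum to at most $(4kl/R)^l/l!\le(4ek/R)^l$. So at one of the nodes,
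$$|\hat u|\ge\varrho:=\tfrac12ck^{-d/2}(R/4ek)^l .$$
As $\hat u$ is 1-Lipschitz, $|\hat u|\ge\varrho/2$ on a ball of radius $\varrho/2$ inside $\{|\lambda|\le R\}$. Thus $Q_R(u)\gtrsim\varrho^{d+2}$. Since $R/2k\le1/2$, the remaining factors can be absorbed in the exponent $C_1k$. ∎

For a continuous nonincreasing spectral density, write $m(r)=\nu([r,\infty))$, so that $u^\top Ku=\int Q_R(u)\,\nu(dR)$. Put
$$\Lambda_k=n\int_{(0,k)}(R/2k)^{C_1k}\,\nu(dR),\qquad\Lambda_\infty=\int_{[R_n,\infty)}R^d\,\nu(dR).$$

**Lemma B.2.** *There is a constant $C_2$ such that the following hold for $1\le k\le n^{1/d}$, where $q=\lceil C_2k\rceil$ and $P$ is the projection on $\mathcal P_q^\perp$.*

*(i) We have $u^\top Ku\ge\{\Lambda_k+cnm(k)\}|u|^2$ on $V_k$, and $u^\top Ku\gtrsim\Lambda_\infty|u|^2$ on $\mathbb R^J$.*

*(ii) We have $G\gtrsim\min[n,\ r^d\log\{1+nm(r)\}]$ for all $r\ge1$.*

*(iii) We have $\operatorname{tr}(PK)\le e^{-k}\Lambda_k+n\int\min\{m(k),m(|\lambda|)\}\,d\lambda$.*

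*(iv) Let $u\in\mathbb R^J$ be a unit vector. If $u\perp\mathcal P_q$, then $u^\top Ku\lesssim e^{-k}\Lambda_k+nm(k)+\Lambda_\infty$. If $u\perp\mathcal P_1$, then $u^\top Ku\lesssim n\int_{|\lambda|\le1}|\lambda|^2m(|\lambda|)\,d\lambda+\Lambda_\infty$.*

*Proof.* Part (i) is Lemma B.1 integrated against $\nu$.

Part (ii) follows from (i) and the min–max principle. For $r\le n^{1/d}$, take $k=r$. For $n^{1/d}<r<R_n$, take $k=n^{1/d}$ and use monotonicity. For $r\ge R_n$, we have $\Lambda_\infty\ge r^dm(r)$, so $G\gtrsim n\min\{1,r^dm(r)\}$.

If $C_2\ge2e$ is large enough, (13) gives, for $R\le k$,
$$\int_{|\lambda|\le R}|Pe_\lambda|^2\,d\lambda\le Cnk^d(R/2k)^{2C_2k}\le ne^{-k}(R/2k)^{C_1k}.$$
For (iii), use this bound when $R<k$ and $|Pe_\lambda|^2\le n$ when $R\ge k$.

For the first claim of (iv), use the same bound with $|\hat u(\lambda)|\le|Pe_\lambda|$ when $R<k$, and Lemma B.1(i) when $R\ge k$. For the second, use $|\hat u(\lambda)|^2\le n|\lambda|^2$ when $R<1$, and Lemma B.1(i) when $R\ge1$. The resulting term $nm(1)$ is absorbed, because $m(1)\lesssim\int_{|\lambda|\le1}|\lambda|^2m(|\lambda|)\,d\lambda$. ∎

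The second part of the last lemma uses the convolution approximation of van der Vaart and van Zanten (2009).

**Lemma B.3.** *(i) Suppose the spectral measure has mass $\mu$ and is supported in $\{|\lambda|\le R\}$. For any integer $q\ge\max\{e^2R,\log(n\mu)\}$,*
$$G\le1+q^d\log(1+n\mu/q^d).$$

*(ii) If $h(x)=\int e^{i\langle\lambda,x\rangle}\hat h(\lambda)\,d\lambda$ is real, then $B(w)\le n\|w-h\|_n^2+\int|\hat h|^2/m$. In particular, if $m$ is nonincreasing and $nm(r)\ge(N/r)^{2\eta}$ on $[1,N]$, then $B(w)\lesssim nN^{-2\eta}\|w\|_\eta^2$.*

*Proof.* (i) By Fischer's determinant inequality, $G$ is at most the sum of the log-determinants of the diagonal blocks of $I+K$ on $\mathcal P_q$ and $\mathcal P_q^\perp$. The first is at most $q^d\log(1+n\mu/q^d)$, by the inequality of arithmetic and geometric means. The second is at most $\operatorname{tr}(PK)\le n\mu e^{-2q}\le1$, by (13).

(ii) We have $B(w)=\sup_u\{2u^\top w-|u|^2-u^\top Ku\}$. By Cauchy–Schwarz, $(u^\top h)^2\le u^\top Ku\int|\hat h|^2/m$. Writing $w=(w-h)+h$ gives the first claim.

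For the second claim, take $\hat h(\lambda)=\chi(\lambda/N)\hat w(\lambda)$, where $\hat w$ is the Fourier transform of $w$. The corresponding convolution kernel has integral one and vanishing moments of all positive orders. Hence $\|w-h\|_\infty\lesssim N^{-\eta}\|w\|_\eta$. Finally, $1/m(|\lambda|)\le nN^{-2\eta}(1+|\lambda|)^{2\eta}$ for $|\lambda|\le N$, so $\int|\hat h|^2/m\lesssim nN^{-2\eta}\|w\|_\eta^2$. ∎
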